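# ON THE CONDENSATION OF EXPERIENCE IN RANDOM SEARCH WITH A LEARNING MEMORY

Claude

*Autonomous unpublished manuscript*

We study a random search that makes one observation per iteration, at a new point with probability α and otherwise at one of the M stored points with the lowest averages. For continuous noise with integrable variance and any growing memory, we find the limiting distribution of the trial values. When α is below a critical value α_c, a fraction 1−α/α_c of all observations condenses on the minimum. For light-tailed location-scale noise and a quadratic minimum, α_c is positive exactly in dimensions three and higher. If, in addition, nothing is forgotten and the noise level has a nonzero gradient at the minimizer, the most observed point converges to the minimizer if and only if α ≤ α_c. For such noise and minima, with full memory, M=1 and α<α_c, we obtain exact limit laws for the condensate and for the error.

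## I. Introduction

Suppose that a function Q on a set $B\subset\mathbb R^m$ must be minimized from noisy observations. Devroye [1] proposed a random search whose memory holds triples, each consisting of a point, the average of the observations made there, and their number, called the *experience*. He suggested spending further observations on the M points with the lowest averages, in order to build up their experience.

We ask where this experience goes. The convergence theorem of [1] does not say. For noisy problems it requires a growing number of observations per iteration, and then, as Devroye notes with surprise, it does not matter whether the memory is finite or growing. Later limit theorems for blind search [2–4] also let the sample size at each candidate grow, while the single-observation method of [5] averages over neighboring points. We keep the sample size at one and all parameters of the sampling rule constant, so that any learning is due to the memory.

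The answer is a phase transition. A growing memory sets a level by itself, and a typical point is observed until its average first exceeds that level. The level rises as new points become rarer, but it cannot pass the minimum of Q. Once it reaches the minimum, the observations left over condense on nearly optimal points. As in the ideal Bose gas, a quadratic minimum permits this only in dimension three or more (under the noise assumption (E2) below). With full memory, the transition also determines which function the search minimizes.

The closest work on the sampling rule is that of Bayati, Hamidi, Johari and Khosravi [6], continued in [7]. They give upper bounds on the regret of greedy sampling from a large fixed pool. We use their observation that a point whose average never crosses a level limits the sampling of all other points. The exponent in our error rates also comes from this mechanism. We go beyond upper bounds by finding, when new points keep arriving, the exact allocation, the transition, a necessary and sufficient condition for consistency, and limit laws. We do not claim optimal rates; see [8] for those.

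Thresholds fixed by a balance of arrivals and departures occur in evolution models such as [9]. Condensation is known in networks with fitness [10–12], where it is driven by preferential attachment. Our sampling rule does not use the experience at all. The limit process in Theorem 4 is of the chain-record type studied by Gnedin [13], and we compute its moments by the method used there.

## II. Problem Formulation

An observation at $w\in B$ has distribution function $F_w$, measurable in $w$, with mean $Q(w)$ and variance $v(w)$. New points are independent copies of a random vector W with distribution G. We assume that
$$q=\operatorname{ess\,inf}Q(W)>-\infty .$$
We write wp1 for "with probability one", and consider three increasingly special types of environment.

**(E1)** Every $F_w$ is continuous, and $Ev(W)<\infty$.

**(E2)** $F_w$ is the distribution of $Q(w)+\sigma(w)\xi$, where $0<\sigma_0\le\sigma(w)\le\sigma_1<\infty$. The variable ξ has a continuous distribution function, mean 0 and variance 1, and $Ee^{\lambda\xi}<\infty$ for λ near 0.

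**(E3)** Condition (E2) holds, $\sigma(w)\to\sigma_*$ uniformly as $Q(w)\downarrow q$, and for some $c>0$ and $\kappa>1$,
$$P\{Q(W)\le q+x\}\sim cx^{\kappa}\qquad(x\downarrow0).$$

Let $A(k)$ be the average of the first k of a sequence of independent observations at w. Define
$$\tau(y)=\min\{k\ge1:A(k)>y\},\qquad g_w(y)=E_w\tau(y),\qquad g(y)=Eg_W(y),$$
with $\min\emptyset=\infty$. The *critical value* and the *condensed fraction* are
$$\alpha_c=1/g(q),\qquad \rho=\max(0,\,1-\alpha g(q)).\tag{1}$$
Both are zero if $g(q)=\infty$. The *level* $y_\alpha$ equals q if $\alpha\le\alpha_c$. Otherwise it is the root in $(-\infty,q)$ of
$$\alpha\, g(y_\alpha)=1,\tag{2}$$
which exists and is unique by Lemma 1.

Under (E2), let $S_k$ be the sum of k independent copies of ξ, and put
$$I(x)=\sup_{\lambda\ge0}\big(\lambda x-\log Ee^{-\lambda\xi}\big),\qquad \gamma=\sum_{k\ge1}\frac{P\{S_k>0\}-1/2}{k}.$$
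The series converges by the Berry–Esseen theorem, and $\gamma=0$ for symmetric noise.

## III. The Optimization Procedure

Fix $\alpha\in(0,1)$, an integer $M\ge1$, and deterministic integer capacities $M\le T_1\le T_2\le\dots\le\infty$. The memory is *finite* if $T_n$ is bounded, *growing* if $T_n\to\infty$, and *full* if $T_n=\infty$ for all n. A full memory counts as growing.

The first iteration is a generation. Each later iteration is, independently, a generation with probability α and a recall otherwise.

(i) *Generation.* Draw a point from G, observe it once and store its triple. If there are now more than $T_n$ triples, drop one with the highest average.

(ii) *Recall.* Choose one of the M stored points with the lowest averages, or any stored point if there are fewer than M. Observe it once, and update its average and experience.

The choice in (ii) may be randomized and may depend on the past in any way. The uniform choice gives the rule suggested in [1], with $\alpha_n=\alpha$, $\beta_n=0$, $\lambda_n=1$ and merging, except that we do not set a basepoint apart from the other triples. Repeated draws of an atom of G count as different points.

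Let $W_n^*$ be the point observed at iteration n. With a full memory we consider two estimates of the minimizer after n iterations.

- $\hat W_n$ is a point with the largest experience. That experience is denoted by $\hat N_n$.
- $\tilde W_n$ has the lowest average among points with experience at least $n/\log^2n$. If there are none, $\tilde W_n=\hat W_n$.

## IV. Theorems of Convergence

The four theorems below are proved in the Appendix.

**Theorem 1:** Assume (E1), and let
$$\mu(dw)=\alpha\,g_w(y_\alpha)\,G(dw),$$
a measure of total mass $1-\rho$.

(i) Let the memory be growing. For every Borel set Γ with $\inf_\Gamma Q>q$, and for every Borel set Γ if $\alpha\ge\alpha_c$,
$$\frac1n\#\{k\le n:W_k^*\in\Gamma\}\to\mu(\Gamma)\quad\text{wp1}.\tag{3}$$
Consequently, wp1 the empirical distribution of $Q(W_1^*),\dots,Q(W_n^*)$ converges weakly to $\mu\circ Q^{-1}+\rho\,\delta_q$.

(ii) Let the memory be finite. Suppose that $P\{Q(W)=q\}=0$, and that the first observation at W is below q with positive probability. Then, for every α,
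$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac1n\#\{k\le n:Q(W_k^*)\le q+\epsilon\}=0\quad\text{wp1}.$$

The limit in (i) does not depend on M, on the choice among the M lowest, or on how slowly the memory grows. Under the conditions of (ii), no finite memory produces a condensate.

**Example:** Let the observations be exponential with mean $Q(w)$, where Q is bounded and $q>0$. For $0<y<Q(w)$, the walk $k(A(k)-y)$ overshoots zero by an exponential amount with mean $Q(w)$. Wald's identity gives $g_w(y)=Q(w)/(Q(w)-y)$. The limiting mean number of recalls of a point generated at w is therefore
$$g_w(y_\alpha)-1=\frac1{e^{\log Q(w)-\log y_\alpha}-1}.$$
This is the Bose–Einstein occupation number with energy $\log Q(w)$ and chemical potential $\log y_\alpha$. If $Q(w)=1+|w|^2$ and G is uniform on the unit ball, then $\alpha_c=0$ for $m\le2$ and $\alpha_c=(m-2)/(2m-2)$ for $m\ge3$.

The next theorem identifies the function that the memory learns to minimize.

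**Theorem 2:** Assume (E2).

(i) $\alpha_c>0$ if and only if $E\{1/(Q(W)-q)\}<\infty$.

(ii) Let the memory be full. Let $d\ge0$ be the unique solution of
$$\operatorname{ess\,inf}\,\big(Q(W)-d\,\sigma(W)\big)=y_\alpha ,$$
so that $d=0$ exactly when $\alpha\le\alpha_c$. Then wp1
$$Q(\hat W_n)-d\,\sigma(\hat W_n)\to y_\alpha,\qquad \hat N_n/\log n\to1/I(d),\tag{4}$$
where $1/I(0)=\infty$.

Thus for $\alpha>\alpha_c$ the search minimizes $Q-d\sigma$, which rewards noisy points.

**Corollary:** Assume (E2) and a full memory. Let B be compact and equal to the closure of its interior, let G have a continuous positive density on B, and let Q and σ be continuous. Suppose that Q has a unique minimizer $w^*$, in the interior of B, near which it is $C^2$ with positive definite Hessian. Then $\alpha_c>0$ if and only if $m\ge3$.

Suppose also that σ has a nonzero derivative at $w^*$. If $m\ge3$ and $\alpha\le\alpha_c$, then $\hat W_n\to w^*$ wp1. In every other case, $\liminf|\hat W_n-w^*|>0$ wp1.

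**Proof:** Here $P\{Q(W)\le q+x\}\sim cx^{m/2}$, so the expectation in Theorem 2(i) is finite exactly when $m\ge3$. If $d=0$, then (4) and compactness give $\hat W_n\to w^*$. If $d>0$, then $w^*$ is not a stationary point of $Q-d\sigma$. This function is then bounded away from its minimum near $w^*$, and (4) keeps $\hat W_n$ away from $w^*$. ∎

We now describe the condensate.

**Theorem 3:** Assume (E3), a full memory and $\alpha<\alpha_c$. Then wp1 a set of $O(\log n)$ points has total experience $\rho n+o(n)$ at time n, the largest experience outside this set is $o(n)$, and
$$Q(\hat W_n)-q=O\big(n^{-1/(\kappa+1)}\log^2n\big).$$

For $M=1$ the description can be made exact. Let Π be a Poisson process of points $(t,u,v)$, with time $t>0$ and $0<u<v$, whose intensity is
$$\kappa(\kappa+1)\,u^{\kappa-1}\,dt\,du\,dv .$$
A *record* of Π is a point whose v is smaller than that of every earlier point. By Lemma 5, there is exactly one doubly infinite sequence of records with the following property: each member is the first point after its predecessor whose v lies below the predecessor's u.

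Call these records *leaders*. A leader reigns from its own time until the time of the next leader. Let $\ell_1>\ell_2>\cdots$ be the lengths of the reigns within $(0,1]$, which sum to one. Let $u_1,u_2,\dots$ be the u-coordinates of the corresponding leaders.

**Theorem 4:** Assume (E3), a full memory, $\alpha<\alpha_c$ and $M=1$. Put
$$a_n=\left(\frac{\sqrt2\,e^{-\gamma}c\,\alpha\, n}{(\kappa+1)\,\sigma_*}\right)^{-1/(\kappa+1)}.$$
Let $N_{(1)}\ge N_{(2)}\ge\cdots$ be the ordered experiences at time n, and let $Q_{(i)}$ be the value of Q at the point of rank i. For every fixed j, in distribution,
$$\left(\frac{N_{(i)}}n,\ \frac{Q_{(i)}-q}{a_n}\right)_{i\le j}\to(\rho\,\ell_i,\ u_i)_{i\le j}.\tag{5}$$
Moreover, with $U_1,U_2$ independent and uniform on $(0,1)$,
$$\frac{Q(\tilde W_n)-q}{a_n}\to\big(\log(1/U_1)\big)^{1/(\kappa+1)}\,U_2^{1/\kappa}\quad\text{in distribution}.\tag{6}$$

**Remark:** At a quadratic minimum with $m\ge3$, the error in Theorem 4 has exact order $n^{-2/(m+2)}$. For comparison, the averaging and thresholding method of [4] has error of exact order $n^{-1/m}$ after n observations when $m>4$.

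## V. Conclusion

At constant sample size, the growth of the memory matters. Under (E1), a growing memory spends the fraction ρ of its observations on nearly optimal points, in addition to the amount described by μ. Under (E2), a full memory minimizes Q when $\alpha\le\alpha_c$, and $Q-d\sigma$ with $d>0$ otherwise.

Theorems 2(ii), 3 and 4 use a full memory, and we have not determined how much may be forgotten without changing them. Limit laws at $\alpha=\alpha_c$, and for $M\ge2$, also remain open.

## VI. Appendix

Let $X_1,X_2,\dots$ be the generated points, and attach to each in advance an infinite sequence of observations. This defines $A_i(k)$ and $\tau_i(y)$, and also
$$V_i=\sup_kA_i(k),\qquad L_i(y)=\sup\{k:A_i(k)\le y\},$$
with $\sup\emptyset=0$. These objects are iid in i. Write $Q_i=Q(X_i)$ and $\Delta_i=Q_i-q$.

Let $K_n$ be the number of points generated by time n, so that $K_n/n\to\alpha$ wp1. Let $N_i(n)$ be the number of observations made at point i by time n.

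When a level y is fixed, a stored point is called *low* if its average is at most y. The number of low points after iteration k is $\nu_k$, with $\nu_0=0$. Three facts are used repeatedly:

- $|\nu_k-\nu_{k-1}|\le1$.
- If $\nu_{k-1}\ge M$, only a low point can be recalled at iteration k.
- Point i is recalled while low at most $L_i(y)$ times.

**Lemma 1:** Assume (E1).

(a) If $y<Q(w)$, then $\tau(y)\le L(y)+1$ and $E_wL(y)\le2v(w)/(Q(w)-y)^2$.

(b) The level $y_\alpha$ is well defined, $\alpha g(y)<1$ for $y<y_\alpha$, and $\alpha g(y)>1$ for $y>y_\alpha$. Also, $P\{V_1\le y\}>0$ for $y>q$.

**Proof:** Kingman's inequality [14] states that a random walk started at zero, whose steps have mean $-a<0$ and variance v, has expected maximum at most $v/(2a)$. Apply it to the walk $k(Q(w)-a-A(k))$ with $a=(Q(w)-y)/2$. At time $L(y)$ this walk is at least $aL(y)$, which gives (a).

For fixed y, wp1 no $A(k)$ equals y. Hence τ is wp1 continuous at y if $\tau(y)<\infty$, and left-continuous in any case. By (a) and dominated convergence, g is finite and continuous on $(-\infty,q)$, with $g(-\infty)=1$. By monotone convergence, $g(q-)=g(q)$.

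Next let $y<y'<q$ and $g(y)>1$. For a set of w of positive G-measure, $F_w$ charges bounded intervals $[a,y]$ and $[b,b']$ with $b>y'$. With positive probability, the first j observations lie in the first interval, and are followed by enough observations in the second to carry the average above y. After time j the average moves by at most $(b'-a)/j$ per step. For large j its first value above y is thus below $y'$, and so $g(y)<g(y')$.

Finally, a walk with negative drift stays nonpositive forever with positive probability. For $y>q$ this gives $P\{V_1\le y\}>0$ and $g(y)=\infty$. These facts prove (b). ∎

**Lemma 2:** Let $\zeta_i\ge0$ be iid and integrable. There is a function ω with $\omega(0)=\omega(0+)=0$ such that wp1, for all choices of sets $J_n\subset\{1,\dots,n\}$,
$$\limsup\frac1n\sum_{i\in J_n}\zeta_i\le\omega\big(\limsup|J_n|/n\big).$$

**Proof:** Split each term according to whether it exceeds an integer r, and use the strong law. One may take $\omega(\delta)=\inf_r(r\delta+E\zeta_1 1_{\{\zeta_1>r\}})$. ∎

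**Lemma 3:** Assume (E1), a growing memory and $y<y_\alpha$. Then wp1 only $o(n)$ indices $i\le K_n$ have $N_i(n)<\tau_i(y)$. If the memory is full, then wp1, for all large n, fewer than M indices $i\le\alpha n/2$ have this property.

**Proof:** Let $s(k)$ be the last time $s\le k$ with $\nu_s<M$, and let $h(k)=k-s(k)-1$. Then $\nu_k\le M+h(k)$.

For $j\ge2$, put $\zeta_j=\tau_i(y)$ if iteration j generates point i, and $\zeta_j=0$ if it is a recall. These variables are iid with mean $\alpha g(y)=1-3\eta$, where $\eta>0$. Fix an integer r. Let $\chi_j$ be the indicator that iteration j recalls a low point i with $L_i(y)>r$.

Suppose that $h=h(k)\ge1$. In the h iterations $s(k)+2,\dots,k$, only low points are recalled. Each of these iterations observes either one of the M points that were low at time $s(k)+1$, or a point generated during the period. A point of the second kind receives at most $\tau_i(y)$ observations in the period. Therefore
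$$h\le Mr+\sum_{j=k-h+1}^k(\zeta_j+\chi_j).\tag{7}$$
If $h(k)>R\ge Mr/\eta$, it follows that
$$\sum_{j=k-h+1}^k\zeta_j>(1-2\eta)h\qquad\text{or}\qquad\sum_{j=k-h+1}^k\chi_j>\eta h .$$

By the ergodic theorem, the times k satisfying the first alternative have upper density at most
$$P\Big\{\sup_{h>R}(\zeta_2+\dots+\zeta_{h+1})/h>1-2\eta\Big\}.$$
This tends to 0 as $R\to\infty$.

Group the times $k\le n$ satisfying the second alternative by the value of $s(k)$. A group with last member k has at most $h(k)$ members, and the periods belonging to different groups are disjoint. The number of these times is thus at most
$$\eta^{-1}\sum_{j\le n}\chi_j\le\eta^{-1}\sum_{i\le n}L_i(y)1_{\{L_i(y)>r\}} .$$
By Lemma 1(a), their upper density is small when r is large. Letting $R\to\infty$ and then $r\to\infty$, we obtain wp1
$$\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\#\{k\le n:h(k)>R\}=0 .\tag{8}$$

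At least $h(n)-R$ times $k\le n$ have $h(k)>R$. So (8) gives $h(n)=o(n)$, and hence $\nu_n=o(n)$. A low point is dropped at time k only if $\nu_k=T_k$, which implies $h(k)\ge T_k-M$. By (8) this happens $o(n)$ times up to time n. A point with $N_i(n)<\tau_i(y)$ is either low at time n or was dropped while low. This proves the first claim.

With a full memory, fewer than M of the points present at time $s(n)=n-o(n)$ have experience below $\tau_i(y)$. This proves the second. ∎

**Proof of Theorem 1(i):** For $y<y_\alpha$, Lemmas 2 and 3 give
$$\sum_{i\le K_n,\ X_i\in\Gamma}N_i(n)\ \ge\sum_{i\le K_n,\ X_i\in\Gamma}\tau_i(y)-o(n)=\alpha n\int_\Gamma g_w(y)\,dG(w)+o(n).\tag{9}$$
Letting $y\uparrow y_\alpha$ shows that the lower limit in (3) is at least $\mu(\Gamma)$. If $\alpha\ge\alpha_c$, then μ has mass one, and applying this to Γ and its complement proves (3).

Now let $\alpha<\alpha_c$ and $q<y<\inf_\Gamma Q$. Each iteration after the first generates a point with $V_i\le y$ with a fixed probability $p>0$. Such a point is low for as long as it is stored.

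Suppose that M such points are generated in $(k-R,k]$ and that $T_{k-R}\ge R+M$. Then $\nu_k\ge M$. Indeed, either all of them are still stored, or one was dropped at a time $j>k-R$ with $\nu_j=T_j\ge R+M$. The upper density of $\{k:\nu_k<M\}$ is therefore at most $P\{\mathrm{Bin}(R,p)<M\}$ for every R, and so is zero.

It follows that only $o(n)$ of the first n iterations recall a point that is not low. A point never recalled in this way has $N_i(n)\le\tau_i(y)$. Each of the $o(n)$ other points receives at most $1+L_i(y)$ observations apart from such recalls. Since $L_i(y)1_{\{X_i\in\Gamma\}}$ is integrable, Lemma 2 bounds the upper limit in (3) by $\alpha\int_\Gamma g_w(y)\,dG(w)$. Letting $y\downarrow q$ and using dominated convergence proves (3).

For the weak convergence, apply (3) to $\Gamma=\{Q>x\}$ for rational $x>q$, and note that $Q_i\ge q$ wp1. ∎

**Proof of Theorem 1(ii):** The capacity is eventually a constant T. Choose $y<q$ with $P\{A_1(1)<y\}>0$. Divide time into consecutive blocks, ending a block as soon as it contains T successive generations with observations below y. Apart from the first, the block lengths are iid and integrable.

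At the end of every late block, all stored averages are below y. Once point i has more than $L_i(y)$ observations its average stays above y, so it is dropped by the end of that block. Thus, up to $O(1)$ observations in total, the observations at each point i beyond the first $L_i(y)$ fall within a single block.

Let $J_n=\{i\le K_n:\Delta_i\le\epsilon\}$. The count in the theorem is at most $O(1)+\sum_{i\in J_n}L_i(y)$, plus the total length of at most $|J_n|$ of the first n blocks. Since $|J_n|/n\to\alpha P\{\Delta_1\le\epsilon\}$, which vanishes as $\epsilon\downarrow0$, two applications of Lemma 2 finish the proof. ∎

From now on we assume (E2). Chernoff's bound gives a constant $c_0>0$ such that
$$P\{|S_k|>kx\}\le2e^{-c_0kx^2},\qquad0<x\le1.\tag{10}$$
The asymptotic formulas in the next lemma are classical; we include a short derivation.

**Lemma 4:** Let $\varphi(x)=E\min\{k:S_k>-kx\}$ and $\psi(x)=P\{S_k\le kx\text{ for all }k\}$. As $x\downarrow0$,
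$$\varphi(x)\sim\frac{e^{-\gamma}}{\sqrt2\,x},\qquad\psi(x)\sim\sqrt2\,e^{-\gamma}x .\tag{11}$$
Moreover, uniformly in w and y,
$$P_w\{k<\tau(y)<\infty\}=O\big(\sqrt{\log k/k}\big).\tag{12}$$

**Proof:** Spitzer's formulas [15, Ch. XII.7] read
$$\log\varphi(x)=\sum_k\frac{P\{S_k\le-kx\}}k,\qquad-\log\psi(x)=\sum_k\frac{P\{S_k>kx\}}k .$$
Subtract $\sum_k\Phi(-x\sqrt k)/k$ from each, where Φ is the standard normal distribution function. By Berry–Esseen, the terms of the differences are $O(k^{-3/2})$ uniformly in x. The differences therefore tend to $-\gamma$ and γ respectively.

Further, $\sum_ke^{-kx^2}/(2k)=-\log x+o(1)$, and by convergence of Riemann sums,
$$\sum_k\frac{\Phi(-x\sqrt k)-\frac12e^{-kx^2}}k\to\int_0^\infty\frac{\Phi(-\sqrt t)-\frac12e^{-t}}t\,dt=-\frac12\log2 .$$
This proves (11).

For (12), write $\tau(y)=\vartheta(x)$, where $\vartheta(x)=\min\{j:S_j>jx\}$ and $x=(y-Q(w))/\sigma(w)$. Let $z_k=C\sqrt{\log k/k}$ with C large. By (10), for large k,
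$$P\{S_j>jz_k\text{ for some }j>k\}\le1/k .$$
This settles the case $x\ge z_k$. For $x<z_k$, the probability in (12) is at most $P\{\vartheta(z_k)>k\}\le\psi(z_k)+1/k$. ∎

**Proof of Theorem 2:** We have $g(q)=E\varphi(\Delta_1/\sigma(X_1))$. The function φ is nonincreasing, finite for $x>0$, and infinite at 0. Hence (11) gives (i).

For (ii), put $D(w)=(Q(w)-y_\alpha)/\sigma(w)$, so that $\operatorname{ess\,inf}D(W)=d$. We have $P\{\xi<-d\}>0$. This is clear for $d=0$, and follows from $g(y_\alpha)>1$ for $d>0$. The convex function I is therefore finite, continuous and strictly increasing on $[0,d+5\epsilon]$ for small $\epsilon>0$. For positive x in this range, Cramér's theorem [16] gives
$$e^{-kI(x)+o(k)}=P\{S_k\le-kx\}\le e^{-kI(x)} .$$

*Lower bound.* Take $y=y_\alpha-\epsilon\sigma_0$. If k numbers have a nonpositive sum, some cyclic shift of them has all partial sums nonpositive. Hence
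$$P\{\tau_1(y)>k\}\ge P\{D(W)\le d+\epsilon\}\cdot\frac1kP\{S_k\le-k(d+2\epsilon)\}.$$
For $k=\lfloor\log n/I(d+3\epsilon)\rfloor$ and large n, the right side exceeds $n^{-1+\eta}$ for some $\eta>0$. By the Borel–Cantelli lemma, eventually at least M indices $i\le\alpha n/2$ have $\tau_i(y)>k$. Lemma 3 then shows that wp1, for all large n,
$$\hat N_n\ge\log n/I(d+3\epsilon).\tag{13}$$

*Upper bound.* Take $y=y_\alpha+\epsilon\sigma_0$, and choose r with $\alpha E\min(\tau_1(y),r)>1$. If $\nu_n<M$, then
$$n\ge\sum_{i\le K_n}\min(\tau_i(y),r)-Mr .$$
By the strong law this fails for all large n. After some random time $n_0$, only low points are recalled, so $N_i(n)\le\max(n_0,L_i(y)+1)$ for all i and n.

For $\epsilon<x\le d+5\epsilon$ we have $P\{L_i(y)\ge k,\ D(X_i)\ge x\}=O(e^{-kI(x-\epsilon)})$. Another application of Borel–Cantelli gives wp1
$$\limsup_n\ \frac{\max\{N_i(n):D(X_i)\ge x\}}{\log n}\le\frac1{I(x-\epsilon)} .\tag{14}$$

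Taking $x=d+5\epsilon$ and comparing with (13), we find $D(\hat W_n)<d+5\epsilon$ eventually. This is the first part of (4). The second part follows from (13) if $d=0$. If $d>0$, it follows from (13) and from (14) with $x=d$, as $\epsilon\downarrow0$. ∎

**Proof of Theorem 3:** The walk $S_k$ takes positive values wp1, and $S_k/k\to0$. Thus $V_i>Q_i$, the supremum $V_i$ is attained, and its distribution has no atoms.

For $i>M$, let $y_i$ be the M-th smallest of $V_1,\dots,V_{i-1}$. Call point i a *record* if $i\le M$ or $V_i<y_i$. The relative ranks of an iid atomless sequence are independent. For $i>M$ the record events are therefore independent with probabilities $M/i$, and wp1 there are $O(\log n)$ records by time n.

Point i cannot be recalled while its average exceeds $y_i$, because M older points then have lower averages. For a non-record this gives
$$N_i(n)\le\tau_i(y_i)<\infty .\tag{15}$$

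Let $H(x)=P\{V_1\le q+x\}$. For $0<u\le v$, (E3) and (11) give, as $a\downarrow0$,
$$\begin{aligned}P\{\Delta_1\le ua,\ V_1\le q+va\}&=E\Big\{\psi\Big(\frac{va-\Delta_1}{\sigma(X_1)}\Big)1_{\{\Delta_1\le ua\}}\Big\}\\&\sim\frac{\sqrt2e^{-\gamma}c}{\sigma_*}\,a^{\kappa+1}\int_0^u(v-z)\,\kappa z^{\kappa-1}dz .\end{aligned}\tag{16}$$
In particular, $H(x)$ is of order $x^{\kappa+1}$ near 0. Put $x_i=i^{-1/(\kappa+1)}\log i$. Then $\sum_iP\{\mathrm{Bin}(i-1,H(x_i))<M\}<\infty$, so wp1
$$y_i\le q+x_i\quad\text{for all large }i.\tag{17}$$

We split the non-records into two classes.

*First class: $\Delta_i>2x_i$.* For fixed ε and large i, (15) and (17) give $N_i(n)\le\tau_i(q+\min(\epsilon,\Delta_i/2))$. These bounds are iid. They are integrable by (11), since $\kappa>1$. By dominated convergence, their mean tends to $g(q)$ as $\epsilon\downarrow0$. This class therefore has total experience at most $\alpha g(q)n+o(n)$ and largest experience $o(n)$.

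*Second class: $\Delta_i\le2x_i$.* Let $\zeta_i=\tau_i(y_i)$ for points in this class, and $\zeta_i=0$ for all others. Conditioning on $(X_i,y_i)$ and summing (12) over $k\le i$, we get
$$E\min(\zeta_i/i,1)=O\big(x_i^\kappa\sqrt{\log i/i}\big).$$
This is summable because $\kappa/(\kappa+1)>1/2$. Hence $\sum\zeta_i/i<\infty$ wp1, and Kronecker's lemma shows that this class has total experience $o(n)$.

Conversely, by Lemma 2, the bound (9) with $\Gamma=B$ survives the removal of the records. The non-records thus have total experience $\alpha g(q)n+o(n)$. Consequently wp1
$$\sum_{i\text{ a record}}N_i(n)=\rho n+o(n),\qquad\max_{i\text{ not a record}}N_i(n)=o(n).\tag{18}$$

For the error bound, put $k_n=n/\log^2n$ and $\delta_n=n^{-1/2}\log^2n$. By (10) and Borel–Cantelli, wp1 for all large n,
$$|A_i(k)-Q_i|\le\delta_n\quad\text{for all }i\le n\text{ and }k\ge k_n .\tag{19}$$
By (18), $\hat N_n$ is eventually at least a constant times $n/\log n$. Consider the last recall of $\hat W_n$ up to time n, which occurs at a time $k\ge\hat N_n$. Just before it, the average of this point was among the M lowest, and so was at most $y_{K_{k-1}+1}$. Now (17) and (19) give the stated bound. ∎

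Call a record of Π a *fresh start* if its v is smaller than the u of every earlier record.

**Lemma 5:** Wp1, Π has a fresh start in every time interval $(0,s)$. The sequence of leaders exists, is unique, and contains every fresh start. If $\Lambda(t)$ is the u-coordinate of the leader reigning at time t, then $\Lambda(1)$ has the distribution on the right of (6).

**Proof:** Points with $v\le x$ arrive at rate $x^{\kappa+1}$. Hence the record times are locally finite in $(0,\infty)$. For $C>C_0$, the expected number of records with $u\le C_0$ and $v>C$ is
$$\int_C^\infty\!\!\int_0^\infty(\kappa+1)C_0^\kappa\,e^{-tv^{\kappa+1}}\,dt\,dv=\frac{\kappa+1}\kappa\Big(\frac{C_0}C\Big)^{\kappa}.\tag{20}$$
It follows that the u-coordinates of the records before time 1 have a positive infimum wp1. With positive probability the next record arrives before time 2 with v below this infimum, and is a fresh start.

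The law of Π is invariant under
$$(t,u,v)\mapsto(r^{\kappa+1}t,\ u/r,\ v/r),\qquad r>0.\tag{21}$$
So the probability of a fresh start in $(0,s)$ is positive and does not depend on s. The intersection of these events over $s>0$ has the same probability. It is a tail event for the independent restrictions of Π to the time intervals $(2^{-j-1},2^{-j}]$, so its probability is one.

Starting from a fresh start, repeatedly choose the first later point whose v is below the current u. By induction every chosen point is a record. Any sequence of records built by this rule passes through all later fresh starts. The sequences begun at different fresh starts therefore agree where they overlap. This proves existence and uniqueness.

The value $\Lambda(t)$ is determined by Π up to time t. It is positive, and at most the smallest v seen by then. Hence $t\Lambda(t)^{\kappa+1}$ is dominated by a standard exponential variable. By (21), its moments $f(s)=E(t\Lambda(t)^{\kappa+1})^s$ do not depend on t.

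The process Λ jumps at rate $\Lambda^{\kappa+1}$. At a jump it is multiplied by a factor with density $\kappa(\kappa+1)z^{\kappa-1}(1-z)$ on $(0,1)$. With $\theta=\kappa/(\kappa+1)$, the moment of order $(\kappa+1)s$ of this factor is $\theta/((\theta+s)(1+s))$. Differentiating $E\Lambda(t)^{(\kappa+1)s}=f(s)t^{-s}$ by the compensation formula gives, for $s>0$,
$$sf(s)=\Big(1-\frac\theta{(\theta+s)(1+s)}\Big)f(s+1),$$
that is,
$$f(s+1)=\frac{(1+s)(\theta+s)}{1+\theta+s}\,f(s).$$
By continuity this also holds at $s=0$, with $f(0)=1$. Thus $f(j)=j!\,\theta/(\theta+j)$ for integers $j\ge0$. These are the moments of $\log(1/U_1)\,U_2^{1/\theta}$, and they determine the distribution because $f(j)\le j!$. Taking the power $1/(\kappa+1)$ finishes the proof. ∎

**Proof of Theorem 4:** Represent point i, generated at iteration k, by
$$(t,u,v)=\big(k/n,\ \Delta_i/a_n,\ (V_i-q)/a_n\big).$$
The iterations after the first contribute independently and identically to this point process. By (16) and the choice of $a_n$, its restriction to a box $\{t\le1,\ v\le C\}$ converges in distribution to the restriction of Π.

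*Step 1: records outside the box.* Given $X_i$ and $V_i$, point i is a record with probability $(1-H(V_i-q))^{i-1}$. The expected number of records with $u\le C_0$ and $v>C$ is thus at most
$$E\Big\{\frac{1_{\{\Delta_1\le C_0a_n,\ V_1-q>Ca_n\}}}{H(V_1-q)}\Big\}.\tag{22}$$
By (16) and (11), there are positive constants $c_1,c_2$ such that
$$H(x)\ge c_1\min(x,1)^{\kappa+1},\qquad P\{\Delta_1\le C_0a_n,\ V_1-q\le x\}\le c_2(C_0a_n)^\kappa\min(x,1).$$
Summing over dyadic ranges of $V_1-q$ bounds (22) by a constant times $(C_0/C)^\kappa$, plus $o(1)$.

Fix $\epsilon>0$, and choose $s\in(0,1)$ with $P\{\ell_j\le s\}<\epsilon$. By Lemma 5, choose $C_0$ so that, with probability above $1-\epsilon$, Π has a fresh start with $t<s$ and $v<C_0$. Then choose $C>C_0$ so that (20) and the upper limit of (22) are below ε.

By Skorokhod's theorem, we may couple the search with Π, for each n, so that the finite configurations in the box converge. Outside an event of probability $4\epsilon+o(1)$, we have $\ell_j>s$, and the search has a record $i_0$, born before time sn and corresponding to a fresh start, with the following properties.

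(a) The records from $i_0$ up to time n correspond one-to-one to the finitely many records of Π from that fresh start up to time 1.

(b) Their birth times are separated from each other, and from n, by gaps of order n. All their values $Q_i$ and $V_i$ are separated by gaps of order $a_n$.

(c) For every record l older than $i_0$, the difference $Q_l-V_{i_0}$ is positive and at least of order $a_n$.

Here "of order" means with a positive constant that depends on Π but not on n. We used the fact that the coordinates of the points of Π are wp1 distinct. Through (a), we carry the terms leader and reign over to the search.

*Step 2: the reigning leader takes the condensate.* Call a point *mature* once its experience is at least $k_n$. By (19), the average of a mature point i is within $\delta_n=o(a_n)$ of $Q_i$. The records together receive only $O(k_n\log n)=o(n)$ observations while immature. By (18), the number of recalls of mature records in any interval $(k,k']\subset[1,n]$ is therefore
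$$\rho(k'-k)+o(n),\tag{23}$$
uniformly in k and $k'$.

We prove the following by induction over the leaders i, starting with $i_0$:

(∗) After the birth of i, and up to time n, no older record is recalled while mature.

For $i_0$ this follows from (c). An older mature record has an average above $V_{i_0}$, and hence above the average of $i_0$.

Assume (∗) for i. Until the next record is born, or until time n, all recalls counted in (23) go to i. By (b), i is mature by then. From then on its average lies in $[Q_i-\delta_n,Q_i+\delta_n]$.

Let l be a later record born during the reign of i. Then $V_l>Q_i+\delta_n$, so l cannot be recalled at the experience at which its average equals $V_l$. That experience is below $k_n$, because $V_l>Q_l+\delta_n$. Hence l does not mature.

The next leader $i'$ has $V_{i'}<Q_i-\delta_n$, so i is not recalled after the birth of $i'$. This proves (∗) for $i'$. It also shows that all recalls counted in (23) during the reign of i go to i.

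*Step 3: the limit laws.* By Step 2, each leader from $i_0$ on has experience ρn times the length of its reign in Π within $(0,1]$, plus $o(n)$. The records older than $i_0$ together have experience at most $\rho sn+o(n)$, and the reigns of Π before the fresh start have total length below s. Every remaining point has experience $o(n)$, by Step 2 and (18). The reign lengths are wp1 distinct, $\ell_j>s$, and ε is arbitrary. This proves (5).

For (6), let i be the leader reigning at time n. It is mature. Any other mature record is either older than $i_0$ or a former leader, and so has an average above $V_i$.

Now let l be a mature non-record. By (15), $k_n\le\tau_l(y_l)<\infty$, and (19) gives $Q_l>y_l-\delta_n$. The average of l therefore exceeds $\min_{k\le K_n}V_k-2\delta_n$. This minimum belongs to i or to a record born during its reign, so it exceeds $Q_i$ by an amount of order $a_n$. Thus l also has a higher average than i.

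Hence $\tilde W_n=X_i$, and $(Q(\tilde W_n)-q)/a_n$ converges in distribution to $\Lambda(1)$. Lemma 5 gives (6). ∎
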